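# Best Possible Derivative-Based Bounds on Sobol' Total Sensitivity Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-based global sensitivity measures (DGSM) give inexpensive bounds on the Sobol' total index $S_i^{tot}$, but these bounds can be far apart. We find in closed form the exact range of $S_i^{tot}$ compatible with the conditional mean and covariance of $(f,\partial f/\partial x_i)$ given $x_i$. The new upper bound never exceeds 1. It is at least as good as the weighted Poincaré bound for every weight, and it can be better than all of these bounds by an arbitrarily large factor. We also find the exact range given all DGSM of an input, and the sharp form of the first lower bound of Kucherenko and Song. For the g-function with positive parameters our lower and upper bounds coincide, whereas the best Poincaré weight loses a factor of four.

**Keywords:** Global sensitivity analysis; Sobol' sensitivity indices; Derivative-based measures; Weighted Poincaré inequalities; Sharp bounds

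## 1 Introduction

The Sobol' total index $S_i^{tot}$ is the share of the output variance that involves the input $x_i$. The usual estimators need additional model runs for each input. An adjoint code delivers all partial derivatives for the price of a few runs, which makes bounds on $S_i^{tot}$ in terms of derivatives attractive.

Sobol' and Kucherenko [1] bounded $S_i^{tot}$ from above by a multiple of the mean squared derivative. Kucherenko and Song [2] called this bound UB1 and added a weighted upper bound UB2 and two lower bounds, LB1 and LB2. Later upper bounds also rest on Poincaré inequalities. Lamboni *et al.* [3] and Roustant *et al.* [4] treated general input distributions and optimal constants. Song *et al.* [5] and Lamboni [6] used weights, Heredia *et al.* [7] adapted the weight to the main effect, and Heredia [8] considered blocks of dependent inputs.

Roustant *et al.* [9] observed that LB2 never exceeds the main effect index $S_i$. They obtained better lower bounds by truncating Parseval's identity (see also [10]). Without using derivatives, Lei *et al.* [11] gave a tight Fréchet–Hoeffding lower bound for counterfactual heritability, which is a total index.

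In this paper we ask for the best bounds that a given set of derivative data allows. The main result is Theorem 1. Its upper bound uses the covariance between the output and its derivative, which Poincaré inequalities ignore, and it dominates every weighted Poincaré bound for a single input (Theorem 7). Theorem 5 solves the same problem for the law of the derivative. For lower bounds, we show that the bound of [11] remains optimal when first derivatives are observed, we sharpen LB1, and we give a new bound based on second derivatives (Theorems 2–4).

Section 2 fixes notation. Section 3 contains the bounds for uniform inputs and discusses their cost. Section 4 covers general inputs and compares the bounds with earlier ones. Test cases follow in Section 5 and conclusions in Section 6.

## 2 Sobol' global sensitivity indices

Write $\mathbf x=(x_i,\mathbf z)$, with $\mathbf z$ independent of $x_i$, and $f'=\partial f/\partial x_i$. The distribution $F$ of $x_i$ has a positive continuous density on an open interval $I$.

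A *model* is a square integrable function $f(t,\mathbf z)$ that is locally absolutely continuous in $t$ and for which $\mathbb E f'(t,\mathbf z)^2$ is locally integrable on $I$. We let $\mathbf z$ consist of finitely or countably many variables. These can be generated from one uniform variable, so every model constructed below can be viewed as a function of two inputs.

Let $f_0$ be the mean of $f$ and $D$ its variance, assumed positive whenever we divide by it. Put $v(\mathbf z)=\int f(t,\mathbf z)\,dF(t)$ and $u_i=f-v$. The map $f\mapsto u_i$ is an orthogonal projection, and
$$D_i=\operatorname{Var}\mathbb E(f\mid x_i),\quad D_i^{tot}=\mathbb Eu_i^2,\quad S_i=D_i/D,\quad S_i^{tot}=D_i^{tot}/D .$$

We regard $Y_t=f(t,\cdot)$ as a curve in the Hilbert space of square integrable functions of $\mathbf z$, with norm $\|\cdot\|$. It is locally absolutely continuous, with derivative $Y'_t=f'(t,\cdot)$ almost everywhere. Define
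$$m(t)=\mathbb EY_t,\quad \gamma_t=Y_t-m(t),\quad r(t)=\|\gamma_t\|,\quad \sigma(t)=\|\gamma'_t\|,\quad c(t)=\langle\gamma_t,\gamma_t'\rangle .$$
Given $x_i=t$, the pair $(f,f')$ has means $m,m'$, variances $r^2,\sigma^2$ and covariance $c=rr'$. We have $D=D_i+\int r^2dF$ and
$$D_i^{tot}=D-\Big\|\int\gamma_t\,dF(t)\Big\|^2=\frac12\iint\|Y_s-Y_t\|^2\,dF(s)\,dF(t).\tag{1}$$

The Fréchet–Hoeffding inequality states that square integrable variables $U,V$ with quantile functions $Q_U,Q_V$ satisfy
$$\mathbb E\,UV\le\int_0^1Q_U(\alpha)Q_V(\alpha)\,d\alpha.\tag{2}$$
Below, $\xi_1,\xi_2,\dots$ are centred orthonormal functions of an auxiliary input, for example $\xi_k=\sqrt2\cos k\pi z$ with $z$ uniform on $[0,1]$.

## 3 DGSM for uniformly distributed variables

Here $I=(0,1)$ and $dF=dt$. Lemmas 1 and 2 and Theorems 1, 2 and 5 are proved for general $I$ and $F$, since Section 4 needs this. We consider three sets of data about the input $x_i$:

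- $\Upsilon^{mom}$: the conditional mean and covariance of $(f,f')$ given $x_i$, or equivalently the functions $m,r,\sigma$.
- $\Upsilon^{der}$: the variance $D$ and the law of $(x_i,f')$. This amounts to knowing $D$ and all DGSM of the form $\mathbb E\,\phi(x_i,f')$.
- $\Upsilon^{all}$: the law of $(x_i,f,f')$.

The *range* of $S_i^{tot}$ given the data is the set of its values over all models having the same data as $f$. The end points of the range are the best possible bounds.

**Lemma 1.** *(a) Each of the three ranges is an interval. (b) If a model $g$ has $D_i^{tot}(g)\le D$, there is a model with variance $D$ and the same $u_i$ and derivative as $g$.*

*Proof.* (a) Take two models with the same data, centring them in the case of $\Upsilon^{der}$. Let an extra input select the first with probability $p$ and the second otherwise. The data are preserved and $D_i^{tot}$ is affine in $p$.

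(b) Add to $u_i$ an independent centred variable with variance $D-D_i^{tot}(g)$. ∎

On the open set $\Omega=\{t\in I:r(t)>0\}$ we define a new derivative-based measure:
$$\omega(t)=\frac{\sqrt{r(t)^2\sigma(t)^2-c(t)^2}}{r(t)^2},\qquad\text{so that}\qquad \sigma^2=r'^2+r^2\omega^2 .\tag{3}$$
Thus $r\omega$ is the residual standard deviation in the linear regression of $f'$ on $f$ at fixed $x_i$. Put
$$\Theta(s,t)=\min\Big\{\pi,\Big|\int_s^t\omega(\tau)\,d\tau\Big|\Big\}$$
if $s,t$ lie in the same component of $\Omega$, and $\Theta(s,t)=\pi$ otherwise. Finally let
$$\Lambda=\max\Big\{0,\ \sup_{s\in\Omega}\int r(t)\cos\Theta(s,t)\,dF(t)\Big\}.$$

**Lemma 2.** *For all $s,t\in I$, $\ \langle\gamma_s,\gamma_t\rangle\ge r(s)r(t)\cos\Theta(s,t)$.*

*Proof.* If $\Theta(s,t)=\pi$, this is the Cauchy–Schwarz inequality. Otherwise $e=\gamma/r$ is a curve on the unit sphere between $s$ and $t$. From $\gamma'=r'e+re'$, $\langle e,e'\rangle=0$ and (3) we get $\|e'\|=\omega$. The angle between $e_s$ and $e_t$ is at most the length of this curve. ∎

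This comparison of angle and length is classical. It underlies, for instance, the Mandelstam–Tamm inequality [12].

**Theorem 1.** *Every model satisfies*
$$LB3:=1-\frac1D\Big(\int r\,dF\Big)^2\ \le\ S_i^{tot}\ \le\ 1-\frac{\Lambda^2}{D}=:UB3 .\tag{4}$$
*For every model, $LB3$ and $UB3$ are the end points of the range of $S_i^{tot}$ given $\Upsilon^{mom}$.*

*Proof.* If $\Omega$ is empty, all terms in (4) equal 1. Otherwise, for $s\in\Omega$, Lemma 2 gives
$$\int r\,dF\ \ge\ \Big\|\int\gamma_t\,dF\Big\|\ \ge\ \Big\langle\frac{\gamma_s}{r(s)},\int\gamma_t\,dF\Big\rangle\ \ge\ \int r(t)\cos\Theta(s,t)\,dF(t).$$
Together with (1) this proves (4). We prove optimality in three steps.

*Step 1: models with the given data.* Let $\psi:\Omega\to\mathbb R$ be locally absolutely continuous with $|\psi'|\le\omega$. For $0<\delta<1$ let $\chi$ be a primitive of $\delta^{-1/2}(\omega^2-(1-\delta)\psi'^2)^{1/2}$ on each component of $\Omega$. Define $\Gamma:I\to\mathbb R^4$ by
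$$\Gamma=r\,\big(\sqrt{1-\delta}\cos\psi,\ \sqrt{1-\delta}\sin\psi,\ \sqrt\delta\cos\chi,\ \sqrt\delta\sin\chi\big)$$
on $\Omega$, and $\Gamma=0$ elsewhere. Then $|\Gamma|=r$, and $|\Gamma'|^2=r'^2+r^2\omega^2=\sigma^2$ almost everywhere on $\Omega$.

For $s<t$ we have $|\Gamma(t)-\Gamma(s)|\le\int_s^t\sigma$. This is clear if $[s,t]\subset\Omega$. Otherwise $r$ vanishes somewhere in $[s,t]$, and then $r(s)+r(t)\le\int_s^t\sigma$. So $\Gamma$ is locally absolutely continuous on $I$. Both $\Gamma'$ and $\gamma'$ vanish almost everywhere on the zero set $I\setminus\Omega$, so $|\Gamma'|=\sigma$ there too.

Hence $g=m+\sum_{k=1}^4\Gamma_k\xi_k$ is a model with the same $m,r,\sigma$ as $f$. By (1),
$$\lim_{\delta\to0}S_i^{tot}(g)=1-\frac1D\Big[\Big(\int_\Omega r\cos\psi\,dF\Big)^2+\Big(\int_\Omega r\sin\psi\,dF\Big)^2\Big].\tag{5}$$
The choice $\psi=0$ shows that $LB3$ is optimal.

*Step 2: an angular coordinate.* Fix $\varepsilon>0$. Choose compact intervals $E_1,\dots,E_n$ in distinct components of $\Omega$ whose union $E$ satisfies $\int_{I\setminus E}r\,dF<\varepsilon$. Define $\theta$ on $\Omega$ by $\theta'=\omega\mathbf 1_E$. Choose the constants of integration so that the intervals $\theta(E_j)$ are at mutual distance at least $2\pi$, and so that $\theta=0$ on the components that miss $E$. Then $\theta$ is bounded.

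Write $[y]=\max(-\pi,\min(y,\pi))$. For $0\le\lambda\le1$ and $p\in\mathbb R$ let
$$\Phi(\lambda,p)=\int_\Omega r\cos[\lambda\theta-p]\,dF,\qquad M(\lambda)=\max_p\Phi(\lambda,p).$$
The maximum exists because $\Phi$ is continuous and takes its least possible value $-\int r\,dF$ for large $|p|$. Since $\Phi$ is Lipschitz in $\lambda$ uniformly in $p$, the function $M$ is continuous. Also $M(0)=\int r\,dF>0$.

We claim that $M(1)\le\Lambda+2\varepsilon$. Given $p$, choose $s\in E$ such that $\theta(s)$ is a point of $\theta(E)$ nearest to $p$, and let $t\in E$. If $t$ lies in the same $E_j$ as $s$, then
$$|\theta(t)-p|\ge|\theta(t)-\theta(s)|=\Big|\int_s^t\omega\Big| .$$
Otherwise $2|\theta(t)-p|\ge|\theta(t)-p|+|\theta(s)-p|\ge2\pi$. In both cases $\cos[\theta(t)-p]\le\cos\Theta(s,t)$. Outside $E$ the two cosines differ by at most 2, and the claim follows.

*Step 3: balancing.* There is $\lambda\in[0,1]$ with $0\le M(\lambda)\le\Lambda+2\varepsilon$: take $\lambda=1$ if $M(1)\ge0$, and a zero of $M$ otherwise. Let $p$ maximize $\Phi(\lambda,\cdot)$ and put $\psi=[\lambda\theta-p]$. Then $|\psi'|\le\omega$.

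The function $y\mapsto\cos[y]$ is continuously differentiable, with derivative $-\sin[y]$. Therefore
$$\int_\Omega r\sin\psi\,dF=\frac{\partial\Phi}{\partial p}(\lambda,p)=0,\qquad \int_\Omega r\cos\psi\,dF=M(\lambda).$$
The limit in (5) is thus at least $1-(\Lambda+2\varepsilon)^2/D$. Letting $\varepsilon\to0$ shows that $UB3$ is optimal. ∎

If $f$ is continuously differentiable on $H^d=[0,1]^d$, as in [2], and $r>0$ on $[0,1]$, both bounds are optimal even among continuously differentiable models. Indeed, $\omega$ is then continuous, and $\psi'$ can be approximated in $L^1$ by continuous functions bounded by $\omega$ in absolute value. For such $\psi$, Step 1 gives $C^1$ models.

### 3.1 Lower bounds on $S_i^{tot}$

Note that $LB3=S_i+\operatorname{Var}r(x_i)/D$, so $LB3\ge S_i\ge LB2$. Let $Q_t$ be the quantile function of $Y_t$, and put
$$W(f)=\int_0^1\operatorname{Var}\big(Q_{x_i}(\alpha)\big)\,d\alpha,\qquad LB4=W(f)/D .$$
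The inequality $LB4\le S_i^{tot}$ is the Fréchet–Hoeffding bound used in [11]. It needs no derivatives and implies the lower bound in (4). The new part of the next theorem is that observing $f'$ as well cannot improve it.

**Theorem 2.** *We have $LB3\le LB4\le S_i^{tot}$. For every model, $LB4$ is the lower end point of the range of $S_i^{tot}$ given $\Upsilon^{all}$.*

*Proof.* By (2) and the Cauchy–Schwarz inequality,
$$\|Y_s-Y_t\|^2\ge\int_0^1(Q_s-Q_t)^2d\alpha\ge(m(s)-m(t))^2+(r(s)-r(t))^2.$$
Inserting this in (1) gives both inequalities.

Let $\mathbf z_1,\mathbf z_2,\dots$ be independent copies of $\mathbf z$, and let $\alpha$ be uniform and independent of them. Put $y_k(t)=f(t,\mathbf z_k)$, and let $y_{(1)}(t)\le\dots\le y_{(n)}(t)$ be the first $n$ values in increasing order. Sorting is a Lipschitz map, so the $y_{(k)}$ are locally absolutely continuous.

Consider a point $t$ where all $y_k$ and $y_{(k)}$ are differentiable. Some permutation $\tau$ sorts the values along a sequence $t_l\downarrow t$. Passing to the limit in the values and in the difference quotients gives
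$$\big(y_{(k)}(t),y_{(k)}'(t)\big)=\big(y_{\tau(k)}(t),y'_{\tau(k)}(t)\big),\qquad k=1,\dots,n.$$
Hence $g_n(t)=y_{(\lceil n\alpha\rceil)}(t)$ is a model with the same $\Upsilon^{all}$ as $f$.

Empirical quantiles converge at continuity points of the quantile function, so $g_n(x_i)\to Q_{x_i}(\alpha)$ almost surely. All these variables have the law of $f$, hence equal second moments, so the convergence holds in $L^2$. Since $D_i^{tot}$ is continuous on $L^2$, we get $D_i^{tot}(g_n)\to W(f)$. ∎

The bound LB1 of [2] uses other data, namely values on the faces of the cube. It equals $\beta^2/(\nu_iD)$, where $\nu_i=\mathbb Ef'^2$ and
$$\beta=\frac12\int_{H^d}\big(f(1,\mathbf z)-f(0,\mathbf z)\big)\big(f(1,\mathbf z)+f(0,\mathbf z)-2f(\mathbf x)\big)\,d\mathbf x .$$

**Theorem 3.** *Let $\nu_i<\infty$ and $\kappa(a)=\big(1-\frac2a\tanh\frac a2\big)^{1/2}$. Then $|\beta|\le\nu_i/(4\sqrt3)$ and*
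$$S_i^{tot}\ge LB1^+:=\frac1D\sup_{a>0}\Big(\frac{2|\beta|}{a\kappa(a)}-\frac{\nu_i}{a^2}\Big).$$
*If $\beta\ne0$, then $LB1^+>LB1$. If $0<|\beta|<\nu_i/(4\sqrt3)$, some model with the same $\beta,\nu_i,D$ attains $LB1^+$.*

*Proof.* Expand $u_i=\sum_{k\ge1}\hat u_k(\mathbf z)\sqrt2\cos k\pi x_i$. Then $D_i^{tot}=\sum\|\hat u_k\|^2$ and $\nu_i=\sum k^2\pi^2\|\hat u_k\|^2$, so the series converges uniformly in $x_i$. Let $A_e$ and $A_o$ be the sums of $\hat u_k$ over even and odd $k$. Then
$$\beta=\tfrac12\big(\|u_i(1,\cdot)\|^2-\|u_i(0,\cdot)\|^2\big)=-4\langle A_e,A_o\rangle.$$

The sums of $(k^2\pi^2+a^2)^{-1}$ over even and odd $k\ge1$ are
$$G_e=\frac{\coth(a/2)}{4a}-\frac1{2a^2},\qquad G_o=\frac{\tanh(a/2)}{4a},$$
and $4\sqrt{G_eG_o}=\kappa(a)/a$. Let $N_e,N_o$ be the corresponding sums of $(k^2\pi^2+a^2)\|\hat u_k\|^2$. By the Cauchy–Schwarz inequality,
$$|\beta|\le4\sqrt{G_eN_eG_oN_o}\le\frac{\kappa(a)}{2a}\big(\nu_i+a^2D_i^{tot}\big).\tag{6}$$
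This is the stated bound, and $a\to0$ gives $|\beta|\le\nu_i/(4\sqrt3)$. The choice $a=\nu_i/|\beta|$ gives $LB1^+\ge(2/\kappa(a)-1)LB1>LB1$.

For sharpness take the constants $\hat u_k=G^{-1/2}(k^2\pi^2+a^2)^{-1}$, with $G=G_e$ or $G_o$ according to the parity of $k$. For this function $N_e=N_o=1$, $|\beta|=\kappa(a)/a$, and (6) is an equality. Its ratio $|\beta|/\nu_i$ is continuous in $a$ and tends to $1/(4\sqrt3)$ as $a\to0$. From $\beta^2\le\nu_iD_i^{tot}\le2\nu_i/a^2$, the ratio is at most $2/(a\kappa(a))$, which tends to 0 as $a\to\infty$.

Every intermediate ratio therefore occurs. Scaling and the reflection $x_i\mapsto1-x_i$ match $\nu_i$ and $\beta$. The resulting function has total partial variance $D\cdot LB1^+\le D$, so Lemma 1(b) matches $D$. ∎

Second derivatives give a lower bound to which the obstruction of Theorem 2 does not apply. It is an analogue of Schur's comparison theorem for curves [13].

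**Theorem 4.** *Suppose that $f'$ is itself a model, and let $\omega_1,\Theta_1$ be the functions $\omega,\Theta$ computed for $f'$. Then*
$$S_i^{tot}\ge LB5:=S_i+\frac1D\int_0^1\!\!\int_0^1(\min(s,t)-st)\,\sigma(s)\sigma(t)\cos\Theta_1(s,t)\,ds\,dt .$$
*If $\sigma>0$ and $\int_0^1\omega_1\le\pi$, the bound is attained by a model with the same $D$ and the same conditional mean and covariance of $(f',f'')$.*

*Proof.* The classical identity $\operatorname{Var}h(x_i)=\iint(\min(s,t)-st)h'(s)h'(t)\,ds\,dt$ (see [6]) yields
$$D_i^{tot}=D_i+\iint(\min(s,t)-st)\langle\gamma'_s,\gamma'_t\rangle\,ds\,dt.$$
The kernel is nonnegative, so Lemma 2 applied to $f'$ gives the bound.

Under the additional assumptions let $\theta'=\omega_1$, and define $g$ by $g'=m'+\sigma(\xi_1\cos\theta+\xi_2\sin\theta)$ and $g(0)=0$. By (3), $g'$ has the required moments, and Lemma 2 is an equality for it. Lemma 1(b) adjusts the variance. ∎

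### 3.2 Upper bounds on $S_i^{tot}$

We next find the best bound obtainable from the DGSM alone. Let $q_t$ be the quantile function of $Y'_t$, and put
$$U=\frac12\iint\int_0^1\Big(\int_s^tq_\tau(\alpha)\,d\tau\Big)^2d\alpha\,dF(s)\,dF(t)\in[0,\infty].\tag{7}$$

**Theorem 5.** *For every model, the range of $S_i^{tot}$ given $\Upsilon^{der}$ has end points $S_i$ and $UB4:=\min(1,U/D)$.*

*Proof.* The data determine $m'$, and hence $S_i\le S_i^{tot}$. By (2),
$$\|Y_t-Y_s\|^2=\int_s^t\!\!\int_s^t\langle Y'_a,Y'_b\rangle\,da\,db\le\int_0^1\Big(\int_s^tq_\tau(\alpha)\,d\tau\Big)^2d\alpha ,$$
so $D_i^{tot}\le U$.

Take a locally finite partition of $I$ into intervals $J_k$, independent uniform variables $\alpha_k$, and $t_0\in I$. Put
$$g(t)=\sum_k\int_{t_0}^t\mathbf 1_{J_k}(\tau)\,q_\tau(\alpha_k)\,d\tau,\qquad \eta=\sum_k\Big(\int_{J_k}\sigma\Big)^2 .$$
Then $(x_i,g')$ has the law of $(x_i,f')$. The increment $g(t)-g(s)$ has mean $m(t)-m(s)$ and variance at most $\eta$. So if $\eta<\infty$, then $g$ is a model and $D_i^{tot}(g)\le D_i+\eta/2$. Since $\sigma$ is locally integrable, $\eta$ can be made arbitrarily small.

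Alternatively, we can keep $\eta$ finite and take any compact subinterval of $I$ as $J_1$. Then $D_i^{tot}(g)$ is at least the part of (7) with $s,t\in J_1$. This part tends to $U$ as $J_1$ exhausts $I$.

Mixing as in Lemma 1(a) gives every value of $D_i^{tot}$ strictly between $D_i$ and $U$. By Lemma 1(b), those not exceeding $D$ occur with variance $D$. ∎

The bound $\min(UB3,UB4)$ can be computed from $\Upsilon^{all}$. If $(f,f')$ is conditionally Gaussian given $x_i$, then $UB3$ is optimal even for $\Upsilon^{all}$: take independent standard normal $\xi_k$ in Step 1.

In general, however, the upper end point for $\Upsilon^{all}$ is NP-hard to compute, like related extremal dependence problems [14]. Given positive integers $a_1,\dots,a_n$, let $h_k$ be the tent function on $[(k-1)/n,k/n]$ with integral $a_k$. Let $f=\zeta\sum h_k(x_i)$, where $\zeta$ is a fair random sign. By continuity, any model with the same $\Upsilon^{all}$ has the form $\sum\epsilon_k(\mathbf z)h_k(x_i)$ with $\epsilon_k=\pm1$. Conversely, $\zeta$ times any fixed choice of signs gives the same data. The upper end point is therefore $1-\min(\sum\pm a_k)^2/D$. Deciding whether it equals 1 is the NP-complete problem PARTITION [15].

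### 3.3 Computational costs

The bounds (4) involve conditional moments, which in practice are known only approximately. The next theorem turns smooth approximations of any accuracy into valid bounds given by ordinary integrals.

Let $f\in C^1(H^d)$. Choose $a,\rho\in C^1[0,1]$ and $\eta\in C[0,1]$ with $\rho,\eta>0$, and a point $s\in[0,1]$. Put
$$y=\frac{f-a(x_i)}{\rho(x_i)},\qquad\psi(t)=\min\Big\{\pi,\Big|\int_s^t\eta\Big|\Big\},\qquad\lambda=\int_0^1\rho\cos\psi\,dt .$$
Let $T(t)=\int_0^t\rho\sin\psi$ for $t<s$ and $T(t)=\int_t^1\rho\sin\psi$ for $t>s$. In integrals over $H^d$, functions of one variable are evaluated at $x_i$.

**Theorem 6.** *If $\lambda\ge0$, then*
$$\lambda\int_{H^d}\Big((\rho\cos\psi+T\eta)\,y^2-\frac T\eta\,y'^2\Big)d\mathbf x\ \le\ (1-S_i^{tot})D+\Big(f_0-\int_0^1a\Big)^2\le\ \int_0^1\rho\,dt\int_{H^d}\rho\,y^2\,d\mathbf x .$$
*If $r>0$ on $[0,1]$ and $\Lambda>0$, optimizing these inequalities gives exactly (4).*

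*Proof.* The middle term equals $\mathbb E(\int\rho y\,dt)^2$, so the right inequality follows from the Cauchy–Schwarz inequality.

For $h\in C^1[0,L]$ with $0<L<\pi$ we have
$$2h(0)h(L)\ge\big(h(0)^2+h(L)^2\big)\cos L-\sin L\int_0^L(h'^2-h^2).\tag{8}$$
Indeed, equality holds for the solution of $h''=-h$ with the same end values. Adding a function $h_0$ that vanishes at both ends increases the integral by $\int(h_0'^2-h_0^2)$, which is nonnegative by Wirtinger's inequality.

Fix $\mathbf z$ and apply (8) in the variable $\psi$:
$$2y(s)y(t)\ge\big(y(s)^2+y(t)^2\big)\cos\psi(t)-\sin\psi(t)\int_{\min(s,t)}^{\max(s,t)}\Big(\frac{y'^2}\eta-\eta y^2\Big).$$
This also holds when $\psi(t)=\pi$, where it says $(y(s)+y(t))^2\ge0$. Multiplying by $\lambda\rho(t)$ and integrating in $t$ gives
$$2\lambda y(s)\int\rho y-\lambda^2y(s)^2\ge\lambda\int\Big((\rho\cos\psi+T\eta)y^2-\frac T\eta y'^2\Big).$$
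The left side is at most $(\int\rho y)^2$. Averaging over $\mathbf z$ proves the left inequality.

Finally take $a=m$, $\rho=r$, $\eta=\omega+\varepsilon$, and let $s\in[0,1]$ attain $\Lambda$. Then $\mathbb E(y^2\mid x_i)=1$ and $\mathbb E(y'^2\mid x_i)=\omega^2$. The right side equals $(\int r)^2$, and the left side tends to $\Lambda^2$ as $\varepsilon\to0$. ∎

One can thus fit $a,\rho,\eta,s$ on a pilot sample by one-dimensional regression, and then evaluate the integrals, $f_0$ and $D$ by Monte Carlo or quasi-Monte Carlo. A poor fit widens the bounds but does not invalidate them.

A single sample of $N$ values and gradients serves all $d$ inputs. With the adjoint cost quoted in [2], both bounds in (4) take about $6N$ function evaluations, against $N(2d+6)$ for the lower bounds of [2]. The bounds $LB4$ and $UB4$ use the same sample. In contrast, $LB1^+$ costs as much as LB1, and $LB5$ needs the pure second derivatives.

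## 4 DGSM for random variables

Theorems 1, 2 and 5 hold as stated for every $F$ allowed in Section 2. This includes normal variables, as well as heavy-tailed variables that have no classical Poincaré inequality.

### 4.1 The lower bounds on $S_i^{tot}$

The lower bound of [2] for normal variables is at most $S_i$ [9], and hence at most $LB3$. The Parseval bounds of [9] also use the values of the other inputs, so they are not comparable with $LB4$, but the two can be combined.

**Corollary 1.** *Let $\phi_1,\dots,\phi_n$ be orthonormal functions of $\mathbf x$ with $\int\phi_k\,dF(x_i)=0$. Put $\hat f_k=\mathbb Ef\phi_k$ and $h=f-\sum\hat f_k\phi_k$. Then*
$$D_i^{tot}\ge\sum_k\hat f_k^2+W(h).$$
*This is strictly larger than the Parseval bound $\sum\hat f_k^2$ unless $h$ is stochastically independent of $x_i$.*

*Proof.* The $\phi_k$ lie in the range of the projection $f\mapsto u_i$, so $D_i^{tot}(f)=\sum\hat f_k^2+D_i^{tot}(h)$. The inequality $D_i^{tot}(h)\ge W(h)$ in Theorem 2 uses no smoothness. Finally, $W(h)=0$ exactly when almost all conditional quantile functions of $h$ coincide. ∎

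### 4.2 The upper bounds on $S_i^{tot}$

Suppose that a weight $w\ge0$ and a constant $C$ satisfy
$$\operatorname{Var}h(x_i)\le C\int wh'^2\,dF\tag{9}$$
for all bounded, locally absolutely continuous $h$. The associated *weighted Poincaré bound* is $S_i^{tot}\le C\,\mathbb E(wf'^2)/D$. The bounds UB1 and UB2 of [2], its DGSM upper bound for normal variables, and the bounds of [3–7] discussed in the Introduction are of this form.

Let $\Sigma$ and $B$ be primitives of $\sigma$ and of $b=(m'^2+\sigma^2)^{1/2}$. Note that $b(t)^2=\mathbb E(f'^2\mid x_i=t)$.

**Theorem 7.** *For every $w$ and $C$ satisfying (9), even if chosen with full knowledge of $f$,*
$$\max(UB3,UB4)\ \le\ S_i+\frac{\operatorname{Var}\Sigma(x_i)}D\ \le\ \frac{\operatorname{Var}B(x_i)}D\ \le\ \frac{C\,\mathbb E(wf'^2)}D .$$
*If the last term is finite, the middle inequality is strict unless $(m',\sigma)$ is almost everywhere a nonnegative multiple of one fixed vector.*

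*Proof.* Every model satisfies
$$\|Y_t-Y_s\|^2\le\Big(\int_s^tm'\Big)^2+\Big(\int_s^t\sigma\Big)^2\le\Big(\int_s^tb\Big)^2.$$
By (1), $S_i+\operatorname{Var}\Sigma/D$ is an upper bound on $S_i^{tot}$. It is determined by $\Upsilon^{mom}$ and also by $\Upsilon^{der}$, so the first inequality follows from the optimality in Theorems 1 and 5.

The second inequality and its equality case come from the triangle inequality for $\int_s^t(m',\sigma)$ in $\mathbb R^2$. For the third, apply (9) to $\max(-n,\min(B,n))$, write the variance as a double integral, and use Fatou's lemma. ∎

When the centred function $B$ satisfies the assumptions of [7, Theorem 3.1], the weight constructed there makes the last inequality an equality. So $\operatorname{Var}B/D$ is then exactly what the best weight achieves. A discrete counterpart of this optimization over weights appears in [16].

## 5 Test cases

All inputs are uniform on $[0,1]$, and all values are obtained analytically.

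**Example 1.** Let $f=a_1(\mathbf z)x_i+a_0(\mathbf z)$. By the formulas of [2], $UB2=S_i^{tot}$, while LB1 vanishes and LB2 is at most about $0.48\,S_i^{tot}$. Here $\gamma'_t$ does not depend on $t$, so Theorem 4 is an equality. Together with Theorem 7 this gives $LB5=S_i^{tot}=UB3=UB4$.

**Example 2.** Let $f=a_0(x_i)+a_1(x_i)G(\mathbf z)$ with $a_1>0$ and $G$ nonconstant. Then $\omega=0$, so $LB3=S_i^{tot}=UB3$. This covers every input with $a_i>0$ of the g-function
$$f=\prod_{j=1}^d\frac{|4x_j-2|+a_j}{1+a_j}.$$
For this function $b$ is constant, so $\operatorname{Var}B/D=UB2=4S_i^{tot}$. By Theorem 7 no weight can remove the factor 4.

If $a_i=0$, then $r$ vanishes at $t=1/2$ and symmetry gives $\Lambda=0$. In that case $LB3$ is still exact and $UB3=1$. Table 1 shows the case studied in [2].

**Table 1.** Bounds for the g-function with $\mathbf a=[0,1,4.5,9,99,99,99,99]$.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5,\dots,x_8$ |
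|---|---|---|---|---|---|
| $\max(LB1,LB2)$, from [2] | 0.166 | 0.0416 | 0.00549 | 0.00166 | 0.000017 |
| $LB3$ | 0.787 | 0.242 | 0.0343 | 0.0105 | 0.000105 |
| $S_i^{tot}$ | 0.787 | 0.242 | 0.0343 | 0.0105 | 0.000105 |
| $UB3$ | 1 | 0.242 | 0.0343 | 0.0105 | 0.000105 |
| Best weighted Poincaré bound | 3.149 | 0.969 | 0.137 | 0.0418 | 0.00042 |

**Example 3.** Let $f=(A+\sin2\pi kx_1)\,\xi_1(x_2)$, with $A>1$ and $k$ a positive integer. By Example 2,
$$LB3=S_1^{tot}=UB3=\frac1{2A^2+1},$$
whereas $S_1=LB1=LB2=0$. Since $B(t)=4kt+O(1)$, every weighted Poincaré bound is at least $(8/3+o(1))k^2S_1^{tot}$ as $k\to\infty$. So for large $A$ and $k\gg A$, $UB3$ shows that $x_1$ is unimportant, while all weighted Poincaré bounds exceed 1.

**Example 4.** Let $f=\sqrt2\cos(2\pi x_2-\theta(x_1))$ with $|\theta'|=\pi$. For the input $x_1$ we have $m=0$, $r=1$, $\omega=\pi$ and $\Lambda=2/\pi$. Thus $LB3=0$ and $UB3=1-4/\pi^2\approx0.595$, while the best weighted Poincaré bound is $\pi^2/12\approx0.822$. The choice $\theta=\pi x_1$ attains $UB3$, and fine zigzags $\theta$ approach $LB3$. The gap between the bounds therefore cannot be narrowed using these data.

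## 6 Conclusions

The conditional moments of the output and of one partial derivative confine $S_i^{tot}$ to the interval $[LB3,UB3]$, and for no model can either end be improved from these data. The upper end dominates all weighted Poincaré bounds and is computed from the same sample of values and gradients. We have also found the exact range given all DGSM of an input, and the sharp form of LB1.

Optimality here always refers to data about a single input. The best bounds for groups of inputs, or from the data of all inputs jointly, are not determined in this paper.
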